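# Limiting Condition Number and Exact Error Exponent of the Constant Modulus Excitation Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract—** The analytical constant modulus algorithm rests on an $N\times M$ matrix $\Psi$, $M=d(d-1)+1$, built from $N$ samples of $d$ sources. We study it for i.i.d. symbols as $d\to\infty$. For every fixed symbol law on the unit circle with $Es=Es^2=0$, continuous or discrete, and every fixed $N-M\ge0$, the smallest singular value and the condition number of $\Psi$ have the same limit laws as those of a real Gaussian matrix. The proof extends to matrices of multilinear monomials of any fixed degree. For equiprobable $L$-PSK symbols with fixed $L\ge3$, we also determine the exact exponent of the probability that $\Psi$ is rank deficient, uniformly over all $N\ge M$. The exponent has a transition when $N-M$ is of order $d$.

**Index Terms—** Blind source separation, condition number, constant modulus signals, error exponent, persistence of excitation, random tensors, universality.

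## I. INTRODUCTION

Constant modulus (CM) signals can be separated by linear algebra. The analytical constant modulus algorithm [2] treats products of beamformer weights as new unknowns. This turns the modulus conditions for $N$ samples of $d$ sources into a linear system. In source coordinates, its matrix $\Psi$ has $M=d(d-1)+1$ columns.

In [1], samples for which $\Psi$ has full column rank are called persistently exciting. It is shown there that this property implies identifiability, and that for continuous alphabets it holds almost surely at $N=M$. Two questions remained. First, the simulations in [1] show that $\Psi$ is poorly conditioned at $N=M$ and improves with a few more samples, but no analysis is given. Second, for finite alphabets, [1] offers only upper bounds on the failure probability.

Much is known when the entries of a matrix are independent. The smallest singular value of a Gaussian matrix was analyzed in [3], [4], and its limit law was shown to be universal in [5]. Following [6], the singularity exponent of sign matrices was found in [7], and the exact asymptotics in [8]. These results do not apply to $\Psi$, whose rows have about $d^2$ entries but contain only $d$ independent symbols.

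For matrices of monomials, linear independence of slightly fewer than $M$ rows is proved in [9], [10]. In [11], the smallest singular value is bounded for $(1-\epsilon)M$ tensor products of independent vectors. Luh [12] recently proved linear independence of exactly $M$ Boolean tensor powers. We know of no earlier limit law for the smallest singular value of such a square matrix, and no sharp exponent for its rank deficiency when rows are added.

In this correspondence we answer both questions as $d\to\infty$, for i.i.d. symbols with a fixed law satisfying $Es=Es^2=0$. For fixed $N-M$, the condition number has the Gaussian limit law. In particular, at $N=M$,

$$P\{\operatorname{cond}\Psi\le xM\}\to \exp(-2/x-2/x^2),\qquad x>0. \tag{1}$$

The same holds for multilinear monomials of any fixed degree, which strengthens the linear independence in [12] to a limit law. For equiprobable phase-shift keying with $L\ge3$ symbols ($L$-PSK), uniformly in $N\ge M$,

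$$-\log P\{\operatorname{rank}\Psi<M\}=(1+o(1))\min\Big\{(N-M+1)\,d\log L,\ N\log\frac{L^2}{3L-2}\Big\}. \tag{2}$$

The proof of (1) samples columns of the inverse, as Tao and Vu do [5]. The new ingredient is Lemma 2, which shows that null vectors define nearly Gaussian polynomials, without using independence of the entries of a row. The proof of (2) follows the division into structured and unstructured vectors of [6] and Tikhomirov's inversion of randomness [7], for which we develop a quadratic version.

Section II sets up the problem. Section III proves the limit law, and Section IV the exponent. Section V evaluates the formulas. The largest singular value is treated in the Appendix.

## II. THE EXCITATION PROBLEM

An array receives $x(n)=As(n)$, $n=1,\dots,N$, where $A$ has full column rank $d$. The symbols $s_i(n)$ are i.i.d., with a law on the unit circle that does not depend on $d$ and satisfies

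$$Es_i=Es_i^2=0. \tag{3}$$

A beamformer output has the form $y(n)=\sum_i g_is_i(n)$. The conditions $|y(n)|^2=1$ are linear in $\sum_i|g_i|^2$ and the products $g_i\bar g_j$, $i\ne j$. Their coefficient matrix has rows $(1,(s_i\bar s_j)_{i\ne j})$. If it has full column rank, every CM output is a single source [1]. The reciprocal of its smallest singular value is the largest gain from modulus errors to errors in the linearized unknowns.

A unitary operation on each pair of conjugate columns makes the matrix real. We therefore let $\Psi$ have rows $v_n^T$, where $v_n=v(s(n))$ and

$$v(s)=\big(1,\ (\sqrt2\operatorname{Re}s_i\bar s_j,\ \sqrt2\operatorname{Im}s_i\bar s_j)_{i<j}\big)\in\mathbb R^M. \tag{4}$$

Then $\|v(s)\|^2=M$ and, by (3), $Evv^T=I$. We identify $q\in\mathbb R^M$ with the form

$$q(s)=\langle q,v(s)\rangle=q_0+s^HQs,\qquad \|q\|^2=q_0^2+\|Q\|_F^2, \tag{5}$$

where $Q$ is Hermitian with zero diagonal and rows $Q_i$.

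We write $\|\cdot\|$ for the Euclidean or operator norm and $\|X\|_p$ for the $L^p$ norm. The Kolmogorov distance of $X$ from the standard normal law is $\operatorname{Kol}(X)$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but not on $d,M,N$. Dimensions are assumed sufficiently large.

**Lemma 1:** Let $\phi_q(\xi)=Ee^{\mathrm i\xi q(s)}$.

a) Let $\lambda_j$ be the eigenvalues of $Q$ after deleting the rows and columns in a set $I$. Then

$$|\phi_q(\xi)|\le\prod_j(1+\xi^2\lambda_j^2)^{-1/2}+C|\xi|^3\sum_{i\notin I}\|Q_i\|^3 .$$

b) If $\|q\|=1$, then $\operatorname{Kol}(q(s))\le C(|q_0|+\|Q\|)^{1/4}$.

*Proof:* We use Lindeberg's method. Write $q(s)=\alpha+2\operatorname{Re}(\bar s_i(Qs)_i)$, where $\alpha$ and $(Qs)_i$ do not involve $s_i$. Replace the $s_i$, $i\notin I$, one at a time by standard complex Gaussians $z_i$. The first two moments agree, so each replacement changes $\phi_q$ by at most $C|\xi|^3E|(Qs)_i|^3\le C|\xi|^3\|Q_i\|^3$.

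Condition on the symbols in $I$. After a unitary change of variables, the new form is a constant plus independent terms $\lambda_j|z_j|^2+2\operatorname{Re}(\bar\beta_jz_j)$. Such a term has characteristic function

$$(1-\mathrm i\xi\lambda_j)^{-1}\exp\big(-\xi^2|\beta_j|^2/(1-\mathrm i\xi\lambda_j)\big).$$

This proves a).

For b), take $I=\emptyset$ and $\kappa=|q_0|+\|Q\|$. As $\operatorname{tr}Q=0$, the Gaussian form is $q_0+\sum_j\lambda_j(|z_j|^2-1)$. Replace each $|z_j|^2-1$ by a real standard Gaussian. Both $\sum\|Q_i\|^3$ and $\sum|\lambda_j|^3$ are at most $\kappa$, so

$$|\phi_q(\xi)-e^{-\xi^2/2}|\le C\kappa(|\xi|+|\xi|^3).$$

Esseen's smoothing inequality on $|\xi|\le\kappa^{-1/4}$ gives b). ∎

## III. CONDITIONING NEAR THE MINIMAL SAMPLE SIZE

In this section $v_1,v_2,\dots$ are independent copies of a general random vector $v\in\mathbb R^M$, and $M\to\infty$. We call $v$ *admissible* if $Evv^T=I$ and the following hold with constants independent of $M$.

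**(H1)** For every $p\ge2$ and every polynomial $f$ of degree at most two, $\|f(v)\|_p\le C_p\|f(v)\|_2$.

**(H2)** For some $a\in(0,1)$ there is a set $\mathcal W$ of at most $\exp(CM^{1-a})$ vectors of norm at most one such that every unit vector $q$ satisfies

$$\operatorname{Kol}(\langle q,v\rangle)\le C|q|_*^a,\qquad\text{where } |q|_*=\max_{w\in\mathcal W}|\langle q,w\rangle| .$$

A standard Gaussian vector is admissible, with $\mathcal W=\{0\}$.

For a unit vector $x$, the tails at level $t$ of $|\langle x,v\rangle|$ and of the modulus of a standard Gaussian differ by at most $C\min\{|x|_*^a,(1+t)^{-10}\}\le C|x|_*^{a/2}(1+t)^{-5}$. Hence $|E\langle x,v\rangle^4-3|\le C|x|_*^{a/2}$. The identity $12X^2Y^2=(X+Y)^4+(X-Y)^4-2X^4-2Y^4$ now gives, for all $x,y$,

$$\operatorname{Cov}(\langle x,v\rangle^2,\langle y,v\rangle^2)\le2\langle x,y\rangle^2+C(\|x\|+\|y\|)^{4-a/2}(|x|_*+|y|_*)^{a/2}. \tag{6}$$

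### A. Null Vectors

**Lemma 2:** Let $v$ be admissible. There is $b>0$ such that, for $n\ge M-\sqrt M$, the following holds with probability at least $1-e^{-M^b}$: every unit vector $q$ orthogonal to $v_1,\dots,v_n$ has $|q|_*\le M^{-b}$.

*Proof:* Let $K_j$ be the orthogonal complement of $v_1,\dots,v_j$. Let $D_j$ be its dimension and $P_j$ the projection onto it. Put $\theta=M^{-a^2/8}$ and $n_0=\lfloor(1-\theta)M\rfloor\le n$.

We first control $D_j$. For $j\le n_0$ we have $D_j\ge\theta M$. A uniformly random unit vector $q\in K_j$ therefore satisfies

$$E|q|_*\le C(M^{1-a}/D_j)^{1/2}\le CM^{-a/4}.$$

Apply (H2) to a vector meeting this bound. It shows that $v_{j+1}\perp K_j$ has conditional probability at most $C\theta^2$. By the binomial tail bound, except with probability $e^{-\theta M}$, at most $\theta M$ of the first $n_0$ rows fail to lower the dimension. In that case

$$D_j\le2(M-j)\qquad\text{for all }j\le n_0 .$$

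Now fix $w\in\mathcal W$, and write $P_jw=\|P_jw\|u_j$ with a unit vector $u_j\in K_j$. When $P_jv_{j+1}\neq0$,

$$\|P_{j+1}w\|^2=\|P_jw\|^2\Big(1-\frac{\langle u_j,v_{j+1}\rangle^2}{\|P_jv_{j+1}\|^2}\Big).$$

By (H1) and the Paley–Zygmund inequality, the numerator is at least $1/2$ with conditional probability at least $2c_0$, for some constant $c_0>0$. The denominator has mean $D_j$, so it exceeds $D_j/c_0$ with probability at most $c_0$. Thus the ratio is at least $c_0/(2D_j)$ with conditional probability at least $c_0$. Call such a step successful.

Consider the blocks of steps $B<M-j\le2B$, where $B=M/2,M/4,\dots$ and $B\ge2\theta M$. By Azuma's inequality, each block contains at least $c_0B/2$ successes, except with probability $e^{-c\theta M}$. Since $D_j\le4B$ there, the block multiplies $\|P_jw\|^2$ by at most $e^{-c_0^2/16}$. There are at least $\log_2(1/\theta)-2$ blocks, so $\|P_{n_0}w\|\le C\theta^c$.

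Because $\theta M\gg M^{1-a}$, a union bound gives this for all $w\in\mathcal W$. Finally, $|\langle q,w\rangle|\le\|P_{n_0}w\|$ for unit $q\in K_{n_0}$. ∎

### B. The Inverse Matrix

Let $\Psi_0$ be the square matrix with rows $v_1^T,\dots,v_M^T$. When it is invertible, let $r_1,\dots,r_M$ be the columns of $\Psi_0^{-1}$. The comparison between columns in the next proof comes from [5].

**Lemma 3:** For admissible $v$, the matrix $\Psi_0$ is invertible with probability tending to one, and $M^{-1}\sum_n\|r_n\|^4$ is bounded in probability.

*Proof:* Let $m_0=\lfloor M^{\min(ab/2,\,1/10)}\rfloor$. For a set $I\subset\{1,\dots,M\}$ of $m\le m_0+1$ indices, let $K_I$ be the orthogonal complement of the rows outside $I$. It has dimension at least $m$ and is independent of the rows in $I$. If $y$ is the projection of one of those rows onto $K_I$, then for all $t\ge0$ and $p\ge1$,

$$P\{\|y\|\le t\}\le t+CM^{-ab},\qquad P\{\|y\|<1\}\le C_p'm^{-p}. \tag{7}$$

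The first bound follows from Lemma 2 and (H2). For the second, condition on the event in Lemma 2 and take orthonormal $q_1,\dots,q_m\in K_I$. The sum $\sum_i\langle q_i,v\rangle^2$ has mean $m$. By (6), its variance is at most $2m+Cm^2M^{-ab/2}\le Cm$. Now apply (H1) and Markov's inequality.

Let $\delta_i$ be the distance of $v_i$ from the span of the other rows. For $n>m_0$ and $0\le m\le m_0$, let $y_{n,m}$ be the projection of $v_n$ onto $K_{\{1,\dots,m,n\}}$. Given $T\ge1$, let $\mathcal E$ be the event that

$$\delta_i\ge\frac1{Ti^2}\quad(i\le m_0),\qquad \|y_{n,m_0}\|\ge1\quad(n>m_0).$$

By (7), $P(\mathcal E)\ge1-2/T-o(1)$. On $\mathcal E$, the first condition excludes the first $m_0$ rows from any linear relation. The second then excludes the others. So $\Psi_0$ is invertible, and $\|r_i\|=1/\delta_i\le Ti^2$ for $i\le m_0$.

Expanding $y=y_{n,m}$ in the basis $(r_j)$ gives

$$y=\sum_j\langle y,v_j\rangle r_j=\|y\|^2r_n+\sum_{i\le m}\langle y,v_i\rangle r_i .$$

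On $\mathcal E$, if $\|y\|\ge1$, it follows that

$$\|r_n\|\le1+Tm^2\sum_{i\le m}|\langle y/\|y\|,v_i\rangle| .$$

The vector $y$ is independent of $v_1,\dots,v_m$. For $m\ge1$, the right side thus has $L^8$ norm at most $CTm^3$. Use the least $m\ge1$ with $\|y_{n,m}\|\ge1$. The Cauchy–Schwarz inequality and (7) give

$$E\big[1_{\mathcal E}\|r_n\|^4\big]\le CT^4\Big(1+\sum_{m=2}^{m_0}m^{12}P\{\|y_{n,m-1}\|<1\}^{1/2}\Big)\le CT^4 .$$

The first $m_0$ columns contribute at most $T^4m_0^9/M\le T^4$ to the average. Since $T$ is arbitrary, the lemma follows. ∎

### C. The Limit Law

Fix $k\ge0$, and let $G$ be an $(M+k)\times M$ matrix of independent real standard Gaussians. It is known [3], [4] that $\sqrt M\sigma_{\min}(G)$ converges in law to a positive random variable $\zeta_k$. In particular,

$$P\{\zeta_0>t\}=e^{-t-t^2/2},\qquad P\{\zeta_1>t\}=e^{-t^2/2}.$$

**Theorem 4:** Let $v$ be admissible, let $k\ge0$ be fixed, and let $\Psi$ have rows $v_1^T,\dots,v_{M+k}^T$. Then $\sqrt M\sigma_{\min}(\Psi)\to\zeta_k$ in law, and $\sigma_{\max}(\Psi)/\sqrt M\to2$ in probability.

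*Proof:* The second statement is proved in the Appendix. For the first, work on the event that $\Psi_0$ is invertible. Put $U=[v_{M+1},\dots,v_{M+k}]$ and $z_n=(r_n,U^Tr_n)\in\mathbb R^{M+k}$. Define

$$\Gamma_m=\frac1m\sum_{n\le m}z_nz_n^T,\qquad\text{so that}\qquad \Gamma_M=\begin{pmatrix}\Sigma&\Sigma U\\U^T\Sigma&U^T\Sigma U\end{pmatrix},\quad \Sigma=(M\Psi_0^T\Psi_0)^{-1}.$$

Let $F(\Gamma)$ be the norm of the Schur complement of the lower right $k\times k$ block of $\Gamma$. For $k=0$, let $F(\Gamma)=\|\Gamma\|$. The Woodbury formula for $\Psi^T\Psi=\Psi_0^T\Psi_0+UU^T$ gives

$$X:=\frac1{M\sigma_{\min}^2(\Psi)}=F\big(\Gamma_M+\operatorname{diag}(0,I_k/M)\big). \tag{8}$$

*Step 1: sampling.* By Lemma 3, (H1), and the independence of $U$, the average $M^{-1}\sum\|z_n\|^4$ is bounded in probability. So is $\|\Gamma_M\|$. Condition on $U$ and on the unordered set of the first $M$ rows. Then $z_1,\dots,z_m$ are a sample without replacement, and

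$$E\|\Gamma_m-\Gamma_M\|_F^2\le\frac1m\cdot\frac1M\sum_n\|z_n\|^4 .$$

Thus $\|\Gamma_m-\Gamma_M\|\to0$ in probability when $M\to\infty$ and then $m\to\infty$.

*Step 2: the sample is asymptotically Gaussian.* Fix $m>k$. With probability tending to one, $K_{\{1,\dots,m\}}$ has dimension $m$. Let the columns of $O$ be an orthonormal basis of it, chosen as a function of $v_{m+1},\dots,v_M$. Let $Y$ have rows $v_i^TO$, $i\le m$, and put $U'=O^TU$. By Lemma 2, (H2), and the Cramér–Wold theorem, the entries of $(Y,U')$ converge jointly to independent standard Gaussians.

We have $[r_1,\dots,r_m]=OY^{-1}$. In the basis $O$, the matrix $\Gamma_m$ is therefore

$$\begin{pmatrix}S&SU'\\U'^TS&U'^TSU'\end{pmatrix},\qquad S=(mY^TY)^{-1}.$$

Hence $F(\Gamma_m)$ has a limit law that is the same for every admissible $v$.

*Step 3: comparison.* For Gaussian $(Y,U')$, rotation invariance shows that $U'^TSU'$ is distributed as

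$$(U'^TU'/m)^{1/2}\,W^{-1}\,(U'^TU'/m)^{1/2},$$

where $W$ is a $k\times k$ Wishart matrix with $k$ degrees of freedom. The inverse of this block is thus bounded in probability as $m\to\infty$.

The function $F$ is uniformly continuous, independently of dimension, on sets where $\Gamma$ and the inverse of its lower right block are bounded. By Step 1 and (8), for every $\epsilon>0$,

$$\lim_{m\to\infty}\limsup_{M\to\infty}P\{|X-F(\Gamma_m)|>\epsilon\}=0 .$$

This also applies to Gaussian $v$. By Step 2, the expectations of a bounded Lipschitz function of $X$ in the two models differ by $o(1)$. Therefore $X\to\zeta_k^{-2}$ in law. ∎

### D. CM Sources and Higher Order Monomials

**Theorem 5:** Let the sources satisfy the assumptions of Section II, and let $N=M+k$ with $k\ge0$ fixed. As $d\to\infty$,

$$\sqrt M\,\sigma_{\min}(\Psi)\to\zeta_k,\qquad \operatorname{cond}(\Psi)/M\to2/\zeta_k$$

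in law. In particular, (1) holds.

*Proof:* We check that (4) is admissible. For polynomials of bounded degree in i.i.d. variables with all moments finite, every $L^p$ norm is bounded by a multiple of the $L^2$ norm, uniformly in the number of variables. This is hypercontractivity [13, Sec. 3], applied to orthonormal bases of the polynomials in one variable. It gives (H1).

For (H2), let $\mathcal W$ represent the functionals $q\mapsto q_0$ and $q\mapsto x^HQx$, where $x$ runs over a $1/4$-net of the unit sphere of $\mathbb C^d$. Then $|\mathcal W|\le9^{2d}+1$ and $|q_0|+\|Q\|\le3|q|_*$. Lemma 1b) gives (H2) with $a=1/4$. ∎

**Corollary 6:** Fix $\ell\ge2$. Let $x_1,\dots,x_n$ be i.i.d. with a fixed real law of mean zero, variance one, and all moments finite. Let $\mathcal I$ be a family of $M\ge cn^\ell$ subsets of $\{1,\dots,n\}$, each of size at most $\ell$. Then Theorem 4 applies to $v=(\prod_{i\in I}x_i)_{I\in\mathcal I}$.

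*Proof:* The monomials are orthonormal, and (H1) holds as above. Let $T$ be the symmetric coefficient tensor of the degree-$\ell$ part of $q$. Let $T_j$ be its $n^j\times n^{\ell-j}$ unfolding, $1\le j<\ell$.

Let $\mathcal W$ contain a $1/2$-net of the unit sphere of the lower degree coordinates. Add the vectors representing $q\mapsto y^TT_jz$, with $y,z$ in $1/4$-nets of the unit spheres. Then $\log|\mathcal W|\le Cn^{\ell-1}$. For unit $q$, the norm of the lower degree part is at most $2|q|_*$, and so is every $\|T_jT_j^T\|_F$.

By [14, Secs. 3–5], a homogeneous multilinear sum of variance one has Kolmogorov distance at most $C\max_j\|T_jT_j^T\|_F^{\,c}$ from the standard normal law. Chebyshev's inequality handles the lower degree part, and (H2) follows. ∎

## IV. PERSISTENCE OF EXCITATION FOR PSK SOURCES

From now on the symbols are uniform on the set $\mathcal A$ of $L$th roots of unity, with $L\ge3$ fixed. Put

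$$\rho=1-\Big(1-\frac1L\Big)\Big(1-\frac2L\Big)=\frac{3L-2}{L^2},\qquad Z_\epsilon(q)=Ee^{-q(s)^2/\epsilon^2}.$$

Let $\nu(q)$ be the Frobenius distance from $Q$ to the Hermitian matrices of rank at most $3\sqrt d$. We use two elementary facts. For fixed $q$ and $s$, and for $u$ uniform in the centered ball of radius $r$ in $\mathbb R^M$,

$$Ee^{-\|\Psi q\|^2/\epsilon^2}=Z_\epsilon(q)^N,\qquad E_u\,u(s)^2\le r^2. \tag{9}$$

Averaging over balls will play the role that random rounding plays in [7], [15].

### A. Forms of Nearly Low Rank

**Lemma 7:** There is $\tau=\tau(L)>0$ such that $P\{|q(s)|\le\tau\}\le\rho$ for every unit $q$.

*Proof:* First, $P\{|\sum_jx_js_j|\le c\}\le1/L$ for every unit $x\in\mathbb C^d$. If all $|x_j|$ are below a small constant, this follows from the Berry–Esseen theorem for the real part. Otherwise, condition on all symbols except one with a large coefficient.

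Let $\eta>0$ be a small constant, and suppose that $\|Q_i\|\ge\eta$ for some $i$. Then $|(Qs)_i|\ge c\eta$ with probability at least $1-1/L$. Given the other symbols, $|q(s)|\le\tau$ then confines $s_i$ to a strip of width $\tau/(c\eta)$. For small $\tau$, the strip contains at most two points of $\mathcal A$. This gives the bound $\rho$.

Now suppose that all $\|Q_i\|<\eta$. If $\|Q\|_F^2\le\rho/4$, then $|q_0|\ge3/4$, and Chebyshev's inequality gives $P\{|q(s)|\le1/4\}\le\rho$. Otherwise, Esseen's concentration inequality and Lemma 1a) give

$$P\{|q(s)|\le1/T\}\le\frac CT\int_{-T}^T|\phi_q(\xi)|\,d\xi\le C\Big(\frac{\log T}T+T^3\eta\Big).$$

Choose $T$ large, then $\eta$ small, and finally $\tau$ small. ∎

**Lemma 8:** For every $\delta>0$ there is $\gamma\in(0,1)$ with the following property. For all $N\ge M$, the probability that $\ker\Psi$ contains a unit vector with $\nu\le\gamma$ is at most $(\rho+\delta)^N$.

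*Proof:* Low-rank matrices of bounded norm have $O(d^{3/2})$ parameters. By the usual volume estimate, the unit vectors with $\nu\le\gamma$ therefore have a $3\gamma$-net of $e^{o(M)}$ unit vectors.

Put $r=\sqrt\gamma$ and $\epsilon=\gamma^{1/4}$. For a net point $q'$, let $J(q')$ be the average of $e^{-\|\Psi q\|^2/\epsilon^2}$ over the ball $B(q',r+3\gamma)$. For small $\gamma$ we have $\|q\|\ge1/2$ on this ball. Lemma 7 and (9) give

$$EJ(q')\le\big(\rho+e^{-\tau^2/(4\sqrt\gamma)}\big)^N .$$

If a null vector $q_*$ lies within $3\gamma$ of $q'$, the ball contains $B(q_*,r)$. By Jensen's inequality and (9),

$$J(q')\ge(1+3\sqrt\gamma)^{-M}e^{-Nr^2/\epsilon^2}\ge e^{-4N\sqrt\gamma}.$$

Apply Markov's inequality, sum over the net, and take $\gamma$ small. ∎

### B. Forms With Gaussian Coefficients

In this subsection $q$ is random, with law $\mathcal N(0,I/M)$. Fix $\eta\in(0,1/2)$ and a set of $n\ge\eta d$ sources. Let $g$ be the part of $s^HQs$ that involves only these sources. Let $v^\circ(x)$, $x\in\mathcal A^n$, be the corresponding part of (4). Probabilities refer to $g$, and $E_x$ denotes the uniform average over $\mathcal A^n$.

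**Lemma 9:** Let $h:\mathcal A^n\times(\mathbb R/2\pi\mathbb Z)\to[0,H]$ have mean value $\bar h$. Then

$$P\big\{E_xh(x,g(x))>d\,(\bar h+HL^{-(1-\eta)n})\big\}\le d^{-cM}.$$

*Proof:* We first claim that, for small $c$ and any subspace $V$ of dimension at most $cd^2$, the set

$$S=\{x:\operatorname{dist}(v^\circ(x),V)\le cd\}$$

has at most $L^{\eta n}$ elements. This is a quantitative form of a rank estimate used in [9].

A *box* is a set $J$ of coordinates together with two distinct symbols $\omega_i,\omega_i'$ for each $i\in J$. Say that $S$ *shatters* it if the restriction of $S$ to $J$ contains $\prod_{i\in J}\{\omega_i,\omega_i'\}$. Every set $S$ shatters at least $|S|$ boxes (compare [16]). To see this by induction, slice $S$ by its last coordinate. A box shattered by $j\ge1$ slices yields $1+\binom j2\ge j$ boxes shattered by $S$.

For small $c'$, at most $L^{\eta n}$ boxes have $|J|\le c'n$. So if $|S|>L^{\eta n}$, then $S$ shatters a box with $|J|>c'n$. Parametrize that box by signs $\varepsilon_i$, and let $\Pi$ keep the coordinates of $v^\circ$ indexed by pairs in $J$. The Walsh coefficient of $\Pi v^\circ$ at $\varepsilon_i\varepsilon_j$ is supported on the pair $\{i,j\}$ and has norm at least $c_L>0$. These coefficients are orthogonal. Parseval's identity gives

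$$E_\varepsilon\operatorname{dist}^2(\Pi v^\circ,\Pi V)\ge c_L^2\Big(\binom{|J|}2-\dim V\Big).$$

For small $c$ this exceeds $c^2d^2$, contrary to the definition of $S$. The claim follows.

Let $l=\lfloor cd^2\rfloor$. The $l$th moment of $E_xh(x,g(x))$ equals $E\prod_{j\le l}h(x_j,g(x_j))$, with independent uniform $x_j$. Condition on the first $j-1$ points and the values of $g$ there. By the claim, $g(x_j)$ is conditionally Gaussian with standard deviation at least $c$, except for a proportion $L^{-(1-\eta)n}$ of the choices of $x_j$. Such a Gaussian has bounded density modulo $2\pi$. The moment is therefore at most $(C\bar h+HL^{-(1-\eta)n})^l$. Markov's inequality gives the bound $(C/d)^l$. ∎

**Lemma 10:** For every $\alpha:\mathcal A^n\to\mathbb C$ and $|\xi|\ge d^{1/20}$,

$$P\big\{|E_x\alpha(x)e^{\mathrm i\xi g(x)}|^2>d^{-10}E_x|\alpha(x)|^2\big\}\le d^{-cM}.$$

*Proof:* Let $\beta$ be the probability of this event $\mathcal E$, and let $g'$ be an independent copy of $g$. Align the phases of the correlations, average over $\mathcal E$, and apply the Cauchy–Schwarz inequality in $x$. This gives

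$$d^{-10}\beta^2\le E\big[1_{\mathcal E}(g)1_{\mathcal E}(g')\,|E_xe^{\mathrm i\xi(g-g')(x)}|\big]\le d^{-11}\beta^2+P\{|E_xe^{\mathrm i\sqrt2\xi g(x)}|>d^{-11}\}.$$

Absorb $\sqrt2$ into $\xi$. Call $g$ *biased* if $|E_xe^{\mathrm i\xi g(x)}|>d^{-11}$. It suffices to show that this has probability at most $d^{-cM}$.

We decouple, as in [17]. Split $x=(y,z)$ into halves, so that the cross term of $g$ is $2\operatorname{Re}(z^HBy)$. Let $\Delta=y-y'$, with $y'$ an independent copy of $y$. The Cauchy–Schwarz inequality in $z$ gives

$$|E_xe^{\mathrm i\xi g(x)}|^2\le E_\Delta\prod_j|\chi(2\xi(B\Delta)_j)|,\qquad \chi(w)=Ee^{\mathrm i\operatorname{Re}(\bar s_1w)}.$$

Call $\Delta$ *resonant* if the product is at least $d^{-23}$. For biased $g$, a random $\Delta$ is resonant with probability at least $d^{-23}$.

Fix distinct symbols $\omega,\omega'$, and put $\theta_j=2\xi\operatorname{Re}((\bar\omega-\bar\omega')(B\Delta)_j)$. The $j$th factor is at most $\exp(-c\operatorname{dist}^2(\theta_j,2\pi\mathbb Z))$. For resonant $\Delta$, at least half of the $\theta_j$ therefore lie within $C\sqrt{(\log d)/d}$ of $2\pi\mathbb Z$.

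Draw independent $\Delta_1,\dots,\Delta_l$, with $l=\lfloor n/10\rfloor$. Call the sequence *spread* if each term has distance at least $c\sqrt d$ from the complex span of its predecessors. The squared distance has conditional mean at least $n/2$. By Talagrand's inequality for convex Lipschitz functions [18], each requirement fails with probability at most $e^{-cd}$. Hence, for biased $g$, the sequence is spread and entirely resonant with probability at least $d^{-24l}$.

Now fix a spread sequence and let $B$ be random. Given $B\Delta_1,\dots,B\Delta_{i-1}$, the $\theta_j$ belonging to $\Delta_i$ are independent Gaussians with standard deviation at least $c|\xi|/\sqrt d$. Each falls in the above neighborhood of $2\pi\mathbb Z$ with probability at most

$$C\sqrt{\log d}\,\big(d^{-1/2}+|\xi|^{-1}\big)\le d^{-1/30}.$$

Thus $\Delta_i$ is resonant with conditional probability at most $2^nd^{-n/150}$. By Fubini's theorem,

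$$P\{g\text{ is biased}\}\le\big(d^{24}\,2^n\,d^{-n/150}\big)^l\le d^{-cM}.\qquad∎$$

**Lemma 11:** Fix $\delta,\gamma\in(0,1)$. There is a constant $\Lambda$ such that, for $L^{-(1-\delta)d}\le\epsilon\le1$, the set

$$\mathcal B_\epsilon=\{q:\ \|q\|\le2,\ \nu(q)\ge\gamma/2,\ Z_\epsilon(q)>\Lambda\epsilon\}$$

has volume at most $d^{-cM}\Omega_M$. Here $\Omega_M$ is the volume of the unit ball of $\mathbb R^M$.

*Proof:* On $\|q\|\le2$, the Gaussian density is at least $e^{-CM}/\Omega_M$. It suffices to bound the Gaussian probability of $\mathcal B_\epsilon$. Put

$$f(t)=\frac1\epsilon\sum_{j\in\mathbb Z}e^{-(t-2\pi j)^2/\epsilon^2}.$$

Its Fourier coefficients lie in $[0,1]$. Also $f\le2/\epsilon$, $|f'|\le C/\epsilon^2$, and $Z_\epsilon(q)\le\epsilon E_sf(q(s))$. Write $f=f_{\rm lo}+f_{\rm hi}$, where $f_{\rm lo}$ contains the frequencies $|\xi|\le d^{1/20}$.

*Low frequencies.* Suppose that $\|q\|\le2$ and $\nu(q)\ge\gamma/2$. Apply Lemma 1a) with $I=\{i:\|Q_i\|^2>4/\sqrt d\}$, so that $|I|\le\sqrt d$. Setting these rows and columns to zero changes $Q$ by rank at most $2\sqrt d$. Hence $\sum\lambda_j^2\ge\gamma^2/4$, even with any one eigenvalue omitted. It follows that $\sum_{i<j}\lambda_i^2\lambda_j^2\ge\gamma^4/32$, and

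$$|\phi_q(\xi)|\le(1+\gamma^4\xi^4/32)^{-1/2}+C|\xi|^3d^{-1/4}.$$

Summing over integers $|\xi|\le d^{1/20}$ gives $|E_sf_{\rm lo}(q(s))|\le\Lambda-1$ for a constant $\Lambda$.

*High frequencies.* It remains to show that $|E_sf_{\rm hi}(q(s))|\le1$, except with probability $d^{-cM}$. Split $s=(x,y,z)$, where $y$ and $z$ each have length $m=\lfloor\delta d/4\rfloor$. Write

$$q(s)=g_1(x)+g_2(y)+g_3(z)+R(x,y,z),$$

where $R$ contains the constant and the cross terms. The four parts are independent. Condition on $R$ and take $\eta=\delta/8$. Each of the following three steps fails with probability at most $d^{-cM}$.

1) For fixed $y,z,t$, Lemma 9 gives $E_xf(t+g_1(x)+R)\le3d$. Here we use $(1-\eta)(d-2m)\ge(1-\delta)d$. Take a union bound over $y,z$, and a grid of mesh $\epsilon^2$ in $t$. There are $e^{O(d)}$ choices. The bounds on $f'$ and $|f_{\rm lo}|\le3d^{1/20}$ then show that

$$h_1(y,z,t)=E_xf_{\rm hi}(t+g_1(x)+R(x,y,z))$$

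satisfies $|h_1|\le4d$ everywhere. Fix such a $g_1$.

2) Put $h_2(z,t)=E_yh_1(y,z,t+g_2(y))$. Its Fourier coefficients in $t$ are $E_y\hat h_1(y,z,\xi)e^{\mathrm i\xi g_2(y)}$, and they vanish at low frequencies. Call $(z,\xi)$ exceptional if the event of Lemma 10 occurs for $\alpha=\hat h_1(\cdot,z,\xi)$. By Parseval's identity, the mean square of $h_2$ is at most

$$16d^{-8}+E_z\sum_{\xi:\,(z,\xi)\text{ exceptional}}E_y|\hat h_1(y,z,\xi)|^2 .$$

The second term has expectation at most $16d^2d^{-cM}$. By Markov's inequality, we may fix $g_2$ so that $h_2$ has mean square at most $d^{-6}$.

3) Apply Lemma 9 to $|h_2|$, with $\bar h\le d^{-3}$ and $H=4d$. This gives

$$|E_sf_{\rm hi}(q(s))|=|E_zh_2(z,g_3(z))|\le d\,(d^{-3}+4dL^{-m/2})\le1.\qquad∎$$

### C. The Error Exponent

**Lemma 12:** Fix $\delta,\gamma\in(0,1)$, and let $N\ge M$. Except with probability $d^{-cN}$, every unit $q_*\in\ker\Psi$ with $\nu(q_*)>\gamma$ satisfies

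$$P_s\{q_*(s)=0\}\le CL^{-(1-\delta)d}, \tag{10}$$

where $s$ is a new independent sample.

*Proof:* It suffices to treat $N=M$. Indeed, a violation for $N$ rows is a violation for each of $\lfloor N/M\rfloor$ independent blocks of $M$ rows.

Put $\Lambda'=\max\{e^{10}\Lambda,2/\gamma\}$ and $\pi(t)=P_s\{|q_*(s)|\le t\}$. Suppose that (10) fails with $C=2\Lambda'$. Let $\epsilon$ be the largest integer power of two with $\pi(\epsilon)>\Lambda'\epsilon$. Then

$$L^{-(1-\delta)d}\le\epsilon<1/\Lambda',\qquad \pi(t)\le2\Lambda't\quad\text{for }t\ge\epsilon .$$

Let $q=q_*+u$, with $u$ uniform in the ball of radius $\epsilon$. Then $\|q\|\le2$ and $\nu(q)\ge\gamma/2$. By (9) and Markov's inequality, each of the following holds for at least three quarters of the $u$.

1) $\|\Psi q\|^2\le4M\epsilon^2$.

2) The mean of $u(s)^2$, conditional on $|q_*(s)|\le\epsilon$, is at most $4\epsilon^2$. Jensen's inequality then gives $Z_\epsilon(q)\ge e^{-10}\pi(\epsilon)>\Lambda\epsilon$.

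3) $Z_\epsilon(q)\le C_1\epsilon$, for a suitable constant $C_1$. To see this, use Chebyshev's inequality for $u(s)$ and then sum over dyadic ranges of $|q_*(s)|$:

$$E_uZ_\epsilon(q)\le E_s\min\{1,8\epsilon^2/q_*(s)^2\}\le C\Lambda'\epsilon .$$

Let $\mathcal B'_\epsilon$ be the deterministic subset of $\mathcal B_\epsilon$ on which $Z_\epsilon\le C_1\epsilon$. The three properties imply

$$\int_{\mathcal B'_\epsilon}e^{-\|\Psi q\|^2/\epsilon^2}\,dq\ge\tfrac14e^{-4M}\epsilon^M\Omega_M .$$

By (9) and Lemma 11, this integral has expectation at most $(C_1\epsilon)^Md^{-cM}\Omega_M$. Apply Markov's inequality and sum over the $O(d)$ possible values of $\epsilon$. ∎

**Theorem 13:** Fix $L\ge3$ and $\delta\in(0,1)$, and let the symbols be i.i.d. equiprobable $L$-PSK. For all $d\ge d_0(L,\delta)$ and all $N=M+k$ with $k\ge0$,

$$\max\big\{\rho^N,\ L^{-(d-1)(k+1)}\big\}\le P\{\operatorname{rank}\Psi<M\}\le(\rho+\delta)^N+L^{-(1-\delta)d(k+1)}. \tag{11}$$

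The lower bound holds for every $d\ge3$. In particular, (2) holds.

*Proof:* The nonzero form $\operatorname{Im}(\bar s_1s_2+\bar s_2s_3+\bar s_3s_1)$ vanishes whenever two of $s_1,s_2,s_3$ coincide. This happens in every sample with probability $\rho^N$. With probability $L^{-(d-1)(k+1)}$, the last $k+1$ samples are multiples of the first, leaving at most $M-1$ distinct rows. This proves the lower bound.

For the upper bound, take $\gamma$ from Lemma 8. By Lemmas 8 and 12, except with probability $(\rho+\delta)^N+d^{-cN}$, every unit null vector satisfies (10).

For each set $I$ of $M-1$ rows, choose a unit vector $q_I$ orthogonal to them, as a function of those rows alone. If $\operatorname{rank}\Psi<M$, some such set spans the row space, and then $q_I\in\ker\Psi$. For fixed $I$, the probability that $q_I$ satisfies (10) and is orthogonal to the other $k+1$ rows is at most $(CL^{-(1-\delta)d})^{k+1}$. There are $\binom{M+k}{k+1}\le M^{k+1}$ sets $I$. Hence

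$$P\{\operatorname{rank}\Psi<M\}\le(\rho+\delta)^N+d^{-cN}+\big(CML^{-(1-\delta)d}\big)^{k+1}.$$

Using this with $\delta/2$ in place of $\delta$ proves (11). ∎

## V. EXAMPLES

By Theorem 5, the median condition number is asymptotic to about $3.67M$ at $N=M$, and to about $1.70M$ at $N=M+1$. One extra sample thus more than halves it, for every symbol law satisfying (3). This agrees with the rapid improvement seen in [1, Fig. 1].

The two terms in (2) cross at

$$N-M\sim d\,\frac{\log(1/\rho)}{\log L}.$$

For QPSK, $\rho=5/8$ and the crossing is near $0.339d$. For 8-PSK, $\rho=11/32$ and it is near $0.514d$. Below the crossing, repeated samples attain the exponent. Above it, coincidences among three sources do.

The bound (25) of [1], stated for even $L$, decays at least as fast as $(2/L)^N$. Since $\rho>2/L$, it cannot bound the probability of insufficient excitation when $d\ge3$. The discrepancy arises in (21) of [1], where the moment generating function should be $1-2/L+(2/L)\cosh\nu$.

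## VI. CONCLUSION

For many i.i.d. CM sources satisfying (3), and any fixed number of samples beyond $d(d-1)+1$, the excitation matrix is conditioned like a real Gaussian matrix. For equiprobable PSK with at least three symbols, the exponent of its failure probability is now known at every sample size $N\ge M$. The results are asymptotic in $d$, and (11) does not determine prefactors. They concern persistence of excitation, so the upper bound in (11) also bounds the probability of nonidentifiability, while the lower bound need not.

## APPENDIX
## THE LARGEST SINGULAR VALUE

Let $v$ be admissible and $N/M\to1$. For $0\preceq B\preceq I$, let $x,y$ be independent $\mathcal N(0,B)$ vectors. Then $v^TBv=E_x\langle x,v\rangle^2$. The $L^p$ norms of $\|x\|$ and $|x|_*$ are $O(M^{1/2})$ and $O(M^{(1-a)/2})$. Averaging (6) and rescaling gives, for every $B\succeq0$,

$$\operatorname{Var}(v^TBv)\le CM^{2-a^2/4}\|B\|^2. \tag{12}$$

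The Marchenko–Pastur law holds whenever $(v^TBv-\operatorname{tr}B)/M\to0$ in probability for all sequences $B$ of bounded norm [19]. Thus $\sigma_{\max}^2\ge(4-o(1))M$ in probability.

For the upper bound we use a moving barrier, in the manner of [20], [21]. Fix $\epsilon\in(0,1)$, $\beta=a^2/32$, and an integer $p\ge2/\beta$. Put

$$A_n=\sum_{i\le n}v_iv_i^T,\quad u_n=(2+\epsilon)M+2n,\quad G_n=(u_nI-A_n)^{-1},\quad t_j(n)=\operatorname{tr}G_n^j .$$

Stop at time $N$, or when one of the following first fails:

$$t_1\le\frac1{2+\epsilon/2},\qquad t_2\le\frac1{\epsilon M},\qquad\|G_n\|\le M^{\beta-1}. \tag{13}$$

Before stopping, let $H=(u_{n+1}I-A_n)^{-1}$ and $h_j=v_{n+1}^TH^jv_{n+1}$. Replace $v_{n+1}$ by zero if $h_1>1/2$. By (12), (13), and (H1), this has probability $o(1/M)$, so with high probability no row is replaced. The matrix

$$G_{n+1}=H+\frac{Hv_{n+1}v_{n+1}^TH}{1-h_1}$$

remains positive definite.

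Expand $\operatorname{tr}G_{n+1}^j$. The terms with one rank-one factor have total mean at most $2j\operatorname{tr}H^{j+1}$. By convexity, this is at most $t_j(n)-\operatorname{tr}H^j$.

A term with $l\ge2$ such factors is at most $2^l\prod_{i\le l}h_{j_i+1}$, where $j_i\ge1$ and $\sum j_i=j$. By (H1), its mean is at most $C\prod_it_{j_i+1}$. Since $t_j$ is log-convex in $j$ and $t_1\le1$, this is at most $Ct_2t_j$. For $j=2$, (12) gives the sharper bound $4Eh_2^2\le4t_2^2+o(M^{-2})$. Conditionally on the past, therefore,

$$Et_1(n+1)\le t_1,\qquad Et_2(n+1)\le t_2+4t_2^2+o(M^{-2}),\qquad Et_p(n+1)\le(1+C/M)\,t_p .$$

For $j=1,2$, the conditional standard deviation of $t_j(n+1)$ is at most $Ct_{j+1}\le CM^{-j+3\beta}$. By Doob's inequality, the accumulated fluctuations are $o(M^{1-j})$ in probability. With high probability, up to and including the stopping time,

$$t_1(n)\le\frac1{2+\epsilon}+o(1),\qquad Mt_2(n)\le\frac1{(2+\epsilon)^2}+o(1)+\frac4M\sum_{i<n}(Mt_2(i))^2 .$$

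Comparison with $y'=4y^2$ gives $Mt_2(n)\le1/(4\epsilon)$. The maximal inequality for the supermartingale $(1+C/M)^{-n}t_p(n)$ gives $t_p(n)\le M^{3/2-p}$ with high probability. Hence $\|G_n\|\le M^{\beta-1}$.

So, with high probability, (13) never fails, and $\sigma_{\max}^2<u_N=(4+\epsilon+o(1))M$. Since $\epsilon$ is arbitrary, the proof of Theorem 4 is complete. ∎
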